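# A SHORT CONVERGENCE PROOF FOR THE GENERALIZED ASYNCHRONOUS PARALLEL MULTISPLITTING ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai's generalized asynchronous multisplitting iteration converges locally when its operators contract towards a common point by a factor $\beta<1$ in a weighted maximum norm, and the sum of its weighting matrices has diagonal entries in $(0,2/(1+\beta))$. Every processor must work infinitely often and old data must eventually be discarded, but the delays may be unbounded. We give a short, self-contained proof of this theorem in its full generality. It consists of one scalar estimate and one passage to the upper limit along the updates of a single component. The iteration is never divided into rounds.

*Key words:* Asynchronous multisplitting iteration, Unbounded delays, Weighted maximum norm, Convergence theory.

## 1. Introduction

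Asynchronous iterations go back to Chazan and Miranker [6], and multisplittings to O'Leary and White [12]. Bru, Elsner and Neumann [5] combined the two, and their models were extended by Bai, Wang and Evans [2] and by Su [13]. Bai [1] then brought these extensions under one scheme, the GAMI-method, and stated a convergence theorem for it [1, Theorem 4.1]. His proof uses three lemmas, products of projectors, a majorizing sequence, and a division of the iteration into rounds in each of which every processor works with recent data. It refers to [2] and [13] for several steps. We know of no other published proof for this scheme.

Such rounds, or macro-iterations, are also the usual tool of the general theory developed by Baudet [3], El Tarazi [9] and Bertsekas [4]; see the surveys [8, 11]. One shows by induction that the iterates enter smaller and smaller boxes. Feyzmahdavian and Johansson [10] have streamlined this theory by means of lemmas on scalar sequences with delays. Either approach can be adapted to the GAMI-method, but both require some record of when all the components have been refreshed.

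In this paper we prove Bai's theorem without such a record. We follow only one component, namely one whose error has the largest upper limit $L$. It is constant between its updates, so $L$ can be computed along those updates alone, and there the iteration contracts by a fixed factor $\rho<1$. Hence $L\le\rho L$.

The ingredients are classical. The identity (3.1) and the estimate (4.3) below are scalar forms of calculations in [1], and are derived here in full. The inequality $\beta e+|1-e|<1$ is the familiar condition for asynchronous relaxation (see [6] and [7, Theorem 3]). Proving boundedness first and then improving an eventual bound is the pattern of, for example, Tsitsiklis [14], and closing with $L\le\rho L$ is a standard device of analysis. Our contribution is the short proof obtained by applying that device to the updates of one component. No result from the literature is used in it.

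## 2. Description of the Method

We recall the setting of [1]. Let $N_0=\{0,1,2,\dots\}$, and let $E_1,\dots,E_\alpha$ be nonnegative diagonal $n\times n$ matrices whose sum $E$ is nonsingular. For $p\in N_0$, $1\le i\le\alpha$ and $1\le j\le n$, we are given mappings $T_{p,i}:R^n\to R^n$, nonempty sets $J(p)\subseteq\{1,\dots,\alpha\}$, and integers $s_j^{(i)}(p),\,t_j^{(i)}(p)\in N_0$. The following conditions are assumed throughout:

(a) each $i$ belongs to $J(p)$ for infinitely many $p$;

(b) $s_j^{(i)}(p)\le p$ and $t_j^{(i)}(p)\le p$;

(c) $s_j^{(i)}(p)\to\infty$ and $t_j^{(i)}(p)\to\infty$ as $p\to\infty$.

Thus $\tau(p)=\min_{i,j}\{s_j^{(i)}(p),\,t_j^{(i)}(p)\}$ satisfies $\tau(p)\le p$ and $\tau(p)\to\infty$.

**GAMI-method.** *Starting from $x^0\in R^n$, compute for $p=0,1,2,\dots$*

$$
x^{p+1}=\sum_{i\in J(p)}E_iT_{p,i}\big(x^{s^{(i)}(p)}\big)+\Big(I-\sum_{i\in J(p)}E_i\Big)x^p+\sum_{i\in J(p)}(I-E^{-1})E_i\big(x^p-x^{t^{(i)}(p)}\big).
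\tag{2.1}
$$

*Here the $j$-th components of $x^{s^{(i)}(p)}$ and $x^{t^{(i)}(p)}$ are $x_j^{s_j^{(i)}(p)}$ and $x_j^{t_j^{(i)}(p)}$, respectively.*

## 3. Preliminaries

Fix a vector $v$ with positive components and put $\|x\|_v=\max_j|x_j|/v_j$. Let $\mathcal P_i$ be the diagonal matrix with $[\mathcal P_i]_{jj}=1$ if $[E_i]_{jj}>0$, and $[\mathcal P_i]_{jj}=0$ otherwise. This is the matrix $E_iE_i^+$ of [1]. Write

$$
e_j=[E]_{jj}>0,\qquad w_{ij}=\frac{[E_i]_{jj}}{e_j},\qquad w_j(p)=\sum_{i\in J(p)}w_{ij},
$$

and let $w$ be the least positive number among the $w_{ij}$. Since $\sum_{i=1}^\alpha w_{ij}=1$, we have $0\le w_j(p)\le1$.

We say that step $p$ *updates* component $j$ if $w_j(p)>0$, in which case $w_j(p)\ge w$. For each $j$ some $w_{ij}$ is positive, so by (a) every component is updated infinitely often.

In (2.1), the coefficient of $x^p$ is $I-\sum_{i\in J(p)}E^{-1}E_i$, and that of $x^{t^{(i)}(p)}$ is $E^{-1}E_i(I-E)$. Together with the $E_i$, $i\in J(p)$, these coefficients sum to $I$. Hence, for any $x^*\in R^n$,

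$$
\begin{aligned}
x_j^{p+1}-x_j^*={}&\big(1-w_j(p)\big)(x_j^p-x_j^*)\\
&+\sum_{i\in J(p)}w_{ij}\Big\{e_j\big[T_{p,i}\big(x^{s^{(i)}(p)}\big)-x^*\big]_j+(1-e_j)\big[x^{t^{(i)}(p)}-x^*\big]_j\Big\}.
\end{aligned}
\tag{3.1}
$$

In particular, a component that is not updated keeps its value.

## 4. Convergence of the Method

**Theorem 4.1** (Bai [1]). *Let $x^*\in R^n$, $\beta\in(0,1)$ and $\delta>0$. Suppose that for every $p\in N_0$, every $i\in J(p)$ and every $z$ with $\|z-x^*\|_v\le\delta$, at least one of the inequalities*

$$
\|T_{p,i}(z)-x^*\|_v\le\beta\|z-x^*\|_v,
\tag{4.1}
$$

$$
\|\mathcal P_i(T_{p,i}(z)-x^*)\|_v\le\beta\|\mathcal P_i(z-x^*)\|_v
\tag{4.2}
$$

*is valid. If $e_j<2/(1+\beta)$ for all $j$, then under conditions* (a)–(c) *the GAMI-method converges to $x^*$ from every $x^0$ with $\|x^0-x^*\|_v\le\delta$.*

*Proof.* Put

$$
u_j^p=\frac{|x_j^p-x_j^*|}{v_j},\qquad M_p=\max_{\tau(p)\le q\le p}\|x^q-x^*\|_v,\qquad \theta=\max_j\big(\beta e_j+|1-e_j|\big).
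$$

Then $\theta<1$, because $\beta e_j+|1-e_j|$ equals either $1-(1-\beta)e_j$ or $(1+\beta)e_j-1$.

The vectors $x^p$, $x^{s^{(i)}(p)}$ and $x^{t^{(i)}(p)}$ take their components from $x^{\tau(p)},\dots,x^p$, so they lie within distance $M_p$ of $x^*$. Suppose that $M_p\le\delta$. For $i\in J(p)$ with $w_{ij}>0$, either of (4.1) and (4.2) gives $\big|[T_{p,i}(x^{s^{(i)}(p)})-x^*]_j\big|\le\beta M_pv_j$. The expression in braces in (3.1) then has modulus at most $\theta M_pv_j$, and therefore

$$
u_j^{p+1}\le\big(1-(1-\theta)\,w_j(p)\big)M_p,\qquad j=1,\dots,n.
\tag{4.3}
$$

The factor in (4.3) is at most $1$, so by induction $\|x^p-x^*\|_v\le\delta$ for all $p$. Thus (4.3) holds for all $p$, and $L=\limsup_p\|x^p-x^*\|_v$ is finite. Since $\tau(p)\to\infty$, we also have $\limsup_pM_p\le L$.

There are finitely many components, so we can choose $j$ with $\limsup_pu_j^p=L$. Let $U$ be the infinite set of steps that update this component. For $p\notin U$ the term $u_j^{p+1}$ merely repeats $u_j^p$, and omitting such repetitions does not change the upper limit. For $p\in U$ we have $w_j(p)\ge w$. Hence (4.3) yields

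$$
L=\limsup_{p\to\infty,\ p\in U}u_j^{p+1}\le\big(1-(1-\theta)w\big)L .
$$

As $(1-\theta)w>0$, it follows that $L=0$. $\square$

Three remarks complete the discussion.

**Remark 4.1.** The two general approaches mentioned in Section 1 also need a one-step estimate such as (4.3), and the fact that the iterates stay in the ball where the hypothesis applies. They then require more work.

- With nested boxes, one constructs the successive rounds and runs a second induction over them.
- With the sequence lemma [10, Lemma 3.2], one needs a contraction inequality for the full error norm. This does not hold over the windows $[\tau(p),p]$, because a step may leave the worst component untouched. One must therefore trace every component back to its last update, enlarge the windows accordingly, and check that their left ends still tend to infinity. The lemma itself then has to be proved or quoted.

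The last paragraph of our proof replaces this work. It gives no rate of convergence, and the theorem asserts none.

**Remark 4.2.** The proof in [1] relies on the claim, numbered (4.6) there, that the largest error $\gamma_p$ among the vectors read at step $p$ is nonincreasing in $p$. Conditions (a)–(c) do not guarantee this. Take $n=\alpha=1$, $E=v=1$, $x^*=0$, $T_{p,1}(z)=z/2$ and $x^0=\delta$, with $s(p)=t(p)=p$ except that $s(2)=0$. Then $\gamma_1=\delta/2$ and $\gamma_2=\delta$. Our proof uses no monotonicity of this kind, so it confirms the theorem as Bai stated it.

**Remark 4.3.** The bound $2/(1+\beta)$ cannot be improved. For $n=\alpha=1$, $x^*=0$, $T_{p,1}(z)=-\beta z$ and $s(p)=t(p)=p$, formula (2.1) becomes $x^{p+1}=(1-(1+\beta)e_1)x^p$. If $e_1\ge2/(1+\beta)$, this sequence converges only when $x^0=0$.
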